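\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Decide}{\textsc{Decide}}
\newcommand{\Search}{\textsc{Search}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{On the Smallest Pool Size Attaining the Entropy Bound in Group Testing at Low Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider error-free adaptive group testing of a large population with prevalence $p$, when no pool may contain more than $K$ objects. Let $h$ be the binary entropy. For every $c>0$, all sufficiently small $p$ and all $K\ge c/h(p)$, we determine exactly the least limiting average number of tests per object over all schemes. It follows that, for all sufficiently small $p$, the smallest $K$ under which the entropy bound $h(p)$ is attained is $\lceil 2(1-p)/h(p)\rceil$. For much smaller pools the formula fails: if $p\to0$ and $K=p^{-\beta+o(1)}$, where $0<\beta<1$ and $1/(1-\beta)$ is not an integer, then the optimum is $1/K+(\lceil 1/(1-\beta)\rceil+o(1))p$.
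\end{abstract}

\section{Introduction}\label{s:intro}

Suppose that each of $N$ objects is bad with a known probability $p$ and good otherwise, independently of the rest. A test applied to a pool of objects tells whether the pool contains a bad one. A Group Testing (GT) scheme must classify all objects correctly, and it is judged by the mean of the number $T$ of tests it performs.

Since the work of Dorfman \cite{Dor}, the first question asked about a scheme has been how large its pools should be. The best size is known as the \emph{optimal configuration}. Samuels \cite{Sam} found it for Dorfman's scheme. \v{C}i\v{z}ikovien\.{e} and Skorniakov \cite{CS}, confirming conjectures of Malinovsky and Albert \cite{MA}, showed that it lies within two units of $\sqrt{1/p}$ for the modified Dorfman scheme and of $\sqrt{2/p}$ for the Sterrett scheme. They also observed that the choice of a scheme is often dictated by the limitations of the test kit.

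The most common limitation is on the size of a pool. This suggests asking for the optimal configuration without fixing the scheme. Put
\begin{equation}\label{e:t}
 t(p,K)=\lim_{N\to\infty}\frac{\min \Mean T}{N},
\end{equation}
where the minimum is over \emph{all} schemes whose pools have at most $K$ objects. The limit exists by subadditivity. Let $K_{opt}(p)$ be the least $K$ with $t(p,K)=t(p,\infty)$. This is the capacity beyond which a better kit saves nothing.

The aim of this paper is to find $K_{opt}(p)$ and the cost of staying below it. Let $h$ be the binary entropy in bits. We prove that, for all sufficiently small $p$,
\[
 K_{opt}(p)=\left\lceil\frac{2(1-p)}{h(p)}\right\rceil .
\]
This follows from a formula for $t(p,K)$ which has no error term. The formula holds for $K\ge c/h(p)$, with any $c>0$, once $p$ is small enough in terms of $c$. We also show that it fails when $K$ grows like $p^{-\beta}$, where $0<\beta<1$ and $1/(1-\beta)$ is not an integer, and we find the first two terms of $t(p,K)$ in that case.

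Section \ref{s:results} describes the schemes, reviews earlier work and states the results. Section \ref{s:conclusions} contains comparisons and comments on what is not proved. The proofs are in Appendix \ref{a:proofs}.

\section{Background and results}\label{s:results}

\subsection{Notions and assumptions}

Tests make no errors. An object may be tested any number of times, and each pool may depend on all earlier outcomes. Randomization is allowed, although it does not change \eqref{e:t}. We write $q=1-p$.

A set is \emph{positive} if it contains a bad object, and \emph{negative} otherwise. Its \emph{risk} is the probability that it is positive, given the outcomes so far. An object is \emph{cleared} once it has been in a negative test. Objects are \emph{fresh} if, given the outcomes so far, they are bad with probability $p$ independently of one another and of everything else. A positive test carries no further information once some subset of its pool is known to be positive. We then say that the other members of the pool are \emph{released} from it.

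The function $x\mapsto h(x)/(1-x)$ increases from $0$ to $2$ on $(0,1/2]$. Hence there is a unique $\eps=\eps(p,K)\in(0,1/2]$ such that
\begin{equation}\label{e:eps}
 \frac{h(\eps)}{1-\eps}=\min\left\{2,\frac{Kh(p)}{q}\right\}.
\end{equation}

\subsection{The schemes}

\emph{Classical schemes.} The modified Dorfman scheme \cite{SG} retests a positive pool one object at a time, and deduces that the last object is bad if all others are good. The Sterrett scheme \cite{Ste} stops retesting at the first bad object, since the rest of the pool is then fresh again. Binary splitting locates that first bad object by halving.

\smallskip\noindent\emph{The scheme of this paper.} We use both the deduction and the release. In addition, we fill retests up with fresh objects, so that almost every pool has a prescribed size and, to any desired accuracy, risk $\eps$. There are two obstacles.

First, a positive set of identically distributed objects may shrink to a pair. Each member of the pair then has risk above $1/2$, and no pool containing it has risk $\eps$. We avoid this by ending the sets to be searched with an \emph{anchor}, an object of higher risk which is left to be classified by deduction.

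Second, for fixed $p$ the risk of a pool of fresh objects takes only finitely many values. We therefore keep a supply of objects with finely spaced risks. The supply is itself maintained almost entirely by tests of the prescribed size and risk.

Mixing objects of different risks in one pool is an idea of Sobel \cite{Sob}. The fresh objects in a retest act as noise, and our way of searching through this noise, by cutting at a quantile of the posterior distribution, goes back to Horstein \cite{Hor}.

\subsection{Previous work and our results}

Ungar \cite{Ung} proved that individual testing is optimal for $p\ge(3-\sqrt5)/2$, so $K_{opt}(p)=1$ there. For all $p$ one has the entropy bound $t(p,\infty)\ge h(p)$ \cite{SG}. Nested schemes come close to it \cite{Ald}, but as $p\to0$ the best of them exceeds it by an amount of order $p$ and uses pools of order $1/p$ \cite{ZP}.

Limited pools were studied, for a given number of bad objects, by Tan and Scarlett \cite{TS} and by Gebhard et al.\ \cite{Geb}. In our notation, their arguments give
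\begin{equation}\label{e:known}
 \max\{1/K,\,h(p)\}\le t(p,K)\le 1/K+p\log_2K+O(p).
\end{equation}
These bounds differ by a constant factor when $K$ is of order $1/h(p)$. For the search for a single bad object with limited pools, see \cite{TQ}.

Our main result settles the range $K\ge c/h(p)$ exactly.

\begin{prop}\label{p:main}
For every $c>0$ there is $p_0(c)>0$ such that, for all $p<p_0(c)$ and all integers $K\ge c/h(p)$,
\begin{equation}\label{e:main}
 t(p,K)=\frac{h(p)}{h(\eps(p,K))}.
\end{equation}
The right-hand side is a lower bound on $t(p,K)$ for all $p$ and $K$.
\end{prop}

\begin{prop}\label{p:opt}
For all sufficiently small $p$, the equality $t(p,K)=h(p)$ holds if and only if $K\ge 2q/h(p)$. Thus $K_{opt}(p)=\lceil 2q/h(p)\rceil$.
\end{prop}

A lower restriction on $K$ in Proposition \ref{p:main} is necessary. For smaller pools, the number of tests spent per bad object, beyond the $N/K$ tests needed to cover the population, is rounded up to an integer.

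\begin{prop}\label{p:stairs}
Let $\beta\in(0,1)$ be such that $1/(1-\beta)$ is not an integer. If $p\to0$ and $K=p^{-\beta+o(1)}$, then
\[
 t(p,K)=\frac1K+\left(\left\lceil\frac1{1-\beta}\right\rceil+o(1)\right)p,
\]
whereas the right-hand side of \eqref{e:main} equals $\frac1K+\bigl(\frac1{1-\beta}+o(1)\bigr)p$.
\end{prop}

\section{Concluding remarks}\label{s:conclusions}

A pool of fresh objects has risk $1/2$ when its size is about $(\ln2)/p$. By Proposition \ref{p:opt}, pools smaller than this by a factor asymptotic to $\frac12\ln(1/p)$ already achieve everything that GT can achieve.

The formulae also allow a comparison with \eqref{e:known} as $p\to0$. At $K=K_{opt}(p)$ the upper bound in \eqref{e:known} is asymptotic to $\frac32h(p)$, while the optimum is $h(p)$. If the capacity is halved, that bound becomes asymptotic to $2h(p)$, while $\eps\to0.227\ldots$ and $t(p,K)/h(p)\to1.29\ldots$.

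The steps in Proposition \ref{p:stairs} occur at $\beta=\frac12,\frac23,\frac34,\ldots$. The first of these is the exponent of the Dorfman and Sterrett configurations. The others are those of the first pool in the multi-stage schemes of Li \cite{Li}.

Our results describe what is possible in principle. We have not computed $p_0(c)$, the value given by the proof is very small, and the scheme needs a very large population. We also do not know how far \eqref{e:main} extends into the range $K=p^{-1+o(1)}$.

\appendix
\section{Proofs}\label{a:proofs}

A \emph{cycle} is a procedure which draws from an unlimited stock of fresh objects and ends with every object either classified or fresh.

\begin{lem}\label{l:cycle}
Suppose that a cycle with pools of size at most $K$ makes $X$ tests and clears $Z$ objects, where $\Mean X<\infty$ and $\Mean Z>0$. Then $t(p,K)\le q\Mean X/\Mean Z$.
\end{lem}

\emph{Proof.} If the cycle has not ended after $n$ tests, stop it and test individually the at most $Kn$ objects it has used. Since $n\Prob(X>n)\to0$, this changes both means by an arbitrarily small amount. So assume that $X$ is bounded. Given $N$ objects, repeat the cycle while enough fresh objects remain, and test the bounded remainder individually. If $S$ cycles are run, Wald's identity gives $\Mean T\le\Mean S\Mean X+O(1)$ and $\Mean S\Mean Z\le Nq$. \qed

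\medskip\emph{Proof of Proposition \ref{p:main}.} Step 1 proves the lower bound. Steps 2--6 construct the parts of the scheme, and Steps 7--8 assemble them.

\smallskip\emph{Step 1: the lower bound.} Take a deterministic scheme and let $x\Mean T$ be its mean number of positive tests. The outcomes determine all objects, so the chain rule and the concavity of $h$ give $Nh(p)\le h(x)\Mean T$. Every good object must be cleared, since otherwise making it bad would change no outcome. Hence $Nq\le K(1-x)\Mean T$.

If $\eps=1/2$ or $x\le\eps$, the first inequality gives $\Mean T\ge Nh(p)/h(\eps)$. Otherwise the second gives $\Mean T\ge Nq/(K(1-\eps))$, which is the same bound by \eqref{e:eps}.

\smallskip\emph{Step 2: ideal tests and a potential.} Put
\[
 \kappa=\min\{K,2q/h(p)\},\quad L=\ln(1/p),\quad s=-\ln q,\quad M=\lfloor\kappa/20\rfloor .
\]
By assumption, $\eps$ is bounded below in terms of $c$, $\kappa p\asymp1/L$, and $\ln\kappa\sim L$. In Steps 2--6, constants depend only on $c$, and $p$ is small. Given $p$, we take a sufficiently small $\delta>0$, then a sufficiently large integer $B$, and then a sufficiently large integer $D$.

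The \emph{mass} of a set of risk $\pi$ is $-\ln(1-\pi)$. Masses of independent sets add. Put $\mu_0=-\ln(1-\eps)\le\ln2$.

Almost all our tests will be \emph{ideal}. The $i$-th ideal test has risk in $[\eps,\eps+\delta]$ and consists of exactly
\[
 k_i=\lfloor i\kappa\rfloor-\lfloor(i-1)\kappa\rfloor\le\lceil\kappa\rceil\le K
\]
uncleared objects.

An \emph{atom} is a set which, during the period considered, is pooled only as a whole. For a finite family of disjoint atoms, define the \emph{potential}
\[
 \Phi=(\text{joint entropy of their states})-\frac{h(p)}q\Mean(\text{total size of the uncleared negative atoms}).
\]
Here a state is ``positive'' or ``negative'', and both terms are conditional on the outcomes so far. The potential is additive over independent subfamilies. A fresh object, a cleared atom and an atom known to be positive each contribute $0$. A test of $k$ uncleared objects with risk $\pi$ decreases $\Phi$ on average by
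\begin{equation}\label{e:g}
 g(k,\pi)=h(\pi)-\frac{h(p)}q\,k(1-\pi).
\end{equation}
By \eqref{e:eps}, $g(\kappa,\eps)=0$.

We shall twice use the following consequence of expanding a square. If $\xi_j\ge0$ are adapted and $\Mean(\sum_{j>i}\xi_j\mid\mathcal F_i)\le C$ for all $i\ge0$, then
\begin{equation}\label{e:square}
 \Mean\Bigl(\sum_j\xi_j\Bigr)^2\le\Mean\sum_j\xi_j^2+2C^2 .
\end{equation}

\smallskip\emph{Step 3: a supply of objects with prescribed risks.} Partition $I=[2/M,4/M]$ into $B$ equal intervals, called \emph{bins}. We construct a cycle of bounded length, called a \emph{generator}. Its pools consist of at most $\kappa/10$ uncleared objects and are of three kinds:
\begin{itemize}
\item \emph{light} pools are single objects with risk in $[1/(1.01\kappa),\kappa^{-0.6}]$;
\item \emph{rare} pools have risk $o(1)$;
\item \emph{exceptional} pools are arbitrary.
\end{itemize}
The \emph{frequency} of a class of pools is their mean number divided by the mean length of the cycle. The generator will have these properties:
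\begin{enumerate}
\item[(G1)] for every bin, light pools with mass in that bin have frequency at least $1/(600B)$;
\item[(G2)] rare pools have frequency $O(\kappa^{-0.4})$, and exceptional pools have frequency at most $\delta$;
\item[(G3)] the average of $g(\text{size},\text{risk})$ with respect to the frequencies is $0$.
\end{enumerate}
Property (G3) is automatic from \eqref{e:g}: with single objects as atoms, $\Phi=0$ at both ends of a cycle.

Suppose that $n$ fresh objects are pooled with one independent object of mass $m$, the anchor, and that this pool is positive. The first of the $n$ objects then has risk $p/(1-e^{-ns-m})$. Its mass is $\psi(ns+m)$, where
\[
 \psi(x)=\ln\frac{1-e^{-x}}{q-e^{-x}} .
\]
For $m\in I$ and $1\le n\le\kappa+1$,
\begin{equation}\label{e:head}
 \frac1{1.01\kappa}\le\frac p{1-e^{-ns-m}}\le\min\left\{\frac2n,\,Mp\right\},
\end{equation}
and the middle term is $(1+o(1))/n$ when $n\ge\kappa^{0.95}$.

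For $x\asymp Mp$ we have $\psi(x)\sim p/x$ and $\psi'(x)\sim-p/x^2$. Hence $\psi^{-1}(I)\subset[0.24Mp,0.51Mp]$. For a bin $b'$, the interval $\psi^{-1}(b')$ is at least $M^2p/18$ bins long, and it is shorter than $1/M$ if $B$ is large.

Say that a pair $(n,b)$, with $b$ a bin, \emph{leads to} $b'$ if $\psi(ns+b)\subset b'$. Then $0.23M\le n\le0.52M$, and a pair leads to at most one bin. At least $0.9/(Mp)$ integers $n$ satisfy $ns+I\supset\psi^{-1}(b')$, and each of them gives at least $M^2p/18-2$ pairs leading to $b'$. So the number $A(b')$ of pairs leading to $b'$ is at least $M/25$.

A \emph{block} is a positive pool formed from $M$ fresh objects and an anchor whose mass was in $I$. We \emph{scan} a block by treating its $M$ objects in turn. If one is found bad, we stop and release the rest, including the anchor. If all are good, the anchor is bad.

Usually the current object $x$ is simply tested alone. Sometimes we first make an \emph{attempt}, which is a test of $x$ with $M$ fresh objects. If it is negative, $x$ is cleared. If it is positive, it is a block of the next generation with anchor $x$, and we scan it at once. That scan either shows $x$ to be bad, or releases $x$ with its former risk, in which case we test $x$ alone.

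Consider a block whose anchor mass is in $b$, and let $(n,b)$ lead to $b'$. The scan reaches the position with $n$ objects left with probability $(1+o(1))n/M\ge1/5$. An attempt there is positive with probability at least $Mp/2$. Since $2/A(b')\le50/M=o(Mp)$, we can toss a suitable coin at this position so that a new block arises there with overall probability exactly $2/A(b')$. The overall probability of making this attempt is $o(1)$. We make no other attempts, and none at all in generation $D$.

Suppose that a generation has on average $u$ blocks for each bin of the anchor mass. Then the next one has $2u$ for each bin. Moreover, the scans of the given generation make on average
\begin{itemize}
\item at most $2uBM$ tests in all;
\item at least $uA(b')/6\ge uM/150$ single tests with mass in $b'$, for each $b'$;
\item at most $4uB/(Mp)=O(uBL)$ attempts;
\item at most $2uB\kappa^{0.6}$ single tests of risk above $\kappa^{-0.6}$, by \eqref{e:head}.
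\end{itemize}
The last two classes are the rare pools. All other pools of the scans are light.

It remains to produce generation $0$. Let $y_0$ be the midpoint of a bin $b$. Since $s<|I|$, we can successively choose $n_j\in[0.23M,0.52M]$ and $y_{j+1}\in I$ with $y_j=\psi(n_js+y_{j+1})$. The maps $m\mapsto\psi(n_js+m)$ send $[0,5/M]$ into itself and have Lipschitz constant below $1/2$. Fix a large $j$. Pool a fresh object with $n_j$ fresh objects, then the first of these with $n_{j-1}$ fresh objects, and so on down to $n_0$. If all these tests are positive, we obtain an object with mass in $b$, and one more positive test makes it the anchor of a block.

The generator picks $b$ uniformly and tries this once. If it succeeds, it scans the block, subject to a coin which makes the probability of a scan equal for all bins. Finally it tests individually whatever is neither classified nor fresh. The tests outside the scans are the exceptional ones. Their number is bounded independently of $D$, while the mean length of the cycle tends to infinity with $D$. This proves (G1) and (G2).

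\smallskip\emph{Step 4: fillers.} In Steps 4--6 we assume that independent objects with mass in any requested bin are available. We call them \emph{tuners}. We also assume that the young jobs defined below are available. Step 7 will provide both.

A \emph{list} is a sequence of objects $x_1,x_2,\ldots$. The \emph{hazard} of $x_i$ is its risk given that the preceding objects are good. Suppose that a set $G$, called a \emph{guard}, is independent of the list, and that we learn the state of $\{x_1,\ldots,x_j\}\cup G$. If it is negative, we delete $x_1,\ldots,x_j$, and the other hazards are unchanged. If it is positive, Bayes' formula shows that
\begin{equation}\label{e:guard}
 \text{the first $j$ hazards are multiplied by factors in }[1,\,1/\text{risk}(G)],
\end{equation}
and the others are unchanged. This may be repeated with further independent guards. When the first bad object of the list is found, the objects after it are released. So is every guard whose prefix contained it. All other guards of positive tests are then known to be positive, as they are when the whole list is cleared.

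Let $\gamma\in(0,1/400]$ be a constant, fixed in Step 5. A \emph{pad} is a set of at most $\kappa+1$ objects, consisting of at least $\gamma\kappa$ fresh objects and between $1$ and $O(\kappa^{0.1})$ tuners. Its risk is at least $L^{-2}$.

A pad known to be positive starts a \emph{job}. One of its tuners is the anchor. The other tuners, followed by the fresh objects, form the list of the job. By \eqref{e:head}, all hazards are at least $1/(1.01\kappa)$ and are $o(1)$. The \emph{front} is the list without its last $\lceil\kappa^{0.95}\rceil$ objects. Initially its hazards are at most $2\kappa^{-0.95}$ and its mass is at least $0.04L$.

A \emph{filler} is the union of a prefix of the front of a job and a new pad, which serves as the guard. A filler is pooled only as a whole. Its job is \emph{locked}, that is, not used otherwise, until the filler is released or its state is known. A positive filler adds $1$ to the \emph{wear} of the job, and its pad stays attached to the job. A negative filler adds its mass to the wear. A released filler changes nothing. The job is \emph{young} while its wear is below
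\[
 Y=L/(100\ln L),
\]
and after that it is \emph{retired}.

By \eqref{e:guard}, up to and including retirement, the hazards in the front are at most
\[
 2\kappa^{-0.95}L^{2(Y+1)}\le w:=\kappa^{-0.9}.
\]
The front of a young job has mass at least $0.04L-Y>1$. So the position of its first bad object has entropy at least $\frac12\log_2(1/w)$. With its attached pads, a job has at most $(Y+2)(\kappa+1)$ objects. Since $\kappa h(p)/q\le2$ and $Y=o(L)$,
\begin{equation}\label{e:young}
 \text{an unlocked young job has potential at least }1 .
\end{equation}

We claim that an unlocked young job can supply a filler of size $k$ and mass in $[\mu,\mu+2/B]$ whenever
\begin{equation}\label{e:filler}
 L^{-1/2}\le\mu\le\ln2,\qquad 1.01\mu\kappa+2\gamma\kappa\le k\le\kappa+1 .
\end{equation}
Take the first $j$ objects of the list and $k-j$ fresh ones. The mass of this set is $O(1/L)$ at $j=0$ and increases with $j$ in steps of at most $2w$. Choose $j$ so that it equals $\mu-\rho$ with $2w\le\rho\le4w$. By the lower bound on the hazards, $j\le1.01\mu\kappa$, so at least $2\gamma\kappa$ objects are fresh. Choose an integer $d\asymp\kappa^{0.1}$ such that
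\[
 \bar m=s+\frac{\rho+1/B}{2d}\in\left[\frac{2.5}M,\frac{3.5}M\right].
\]
Draw $U$ uniformly from $[-1/(2M),1/(2M)]$. Replace $2d$ of the fresh objects by $d$ tuners from the bin of $\bar m+U$ and $d$ tuners from the bin of $\bar m-U$. The mass now differs from $\mu+1/B$ by at most $4d/(MB)\le1/B$, which proves the claim. Because $U$ is uniform,
\begin{equation}\label{e:demand}
 \text{a filler takes on average }O(\kappa^{0.1}/B)\text{ tuners from each bin.}
\end{equation}

\smallskip\emph{Step 5: deciding a set by ideal tests.} Let $\eta>0$ be a small constant. Let $E$ be a set of at most $\kappa/10$ uncleared objects, with risk $\pi\le(1-\eta)\eps$, independent of the material available for fillers. We define a recursive procedure $\Decide(E)$ which determines its state. When it ends, each filler it has used is released or has a known state. Below, $k$ denotes the size prescribed for the next ideal test.

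\emph{Small calls: $\pi\le(1-\eta)\eps^2$.} Test $E$ with one filler, chosen to bring the size to $k$ and the mass to $\mu_0$. Condition \eqref{e:filler} holds. If the test is negative, we are done. Otherwise $E$ now has risk at most $\pi/\eps$, and we call $\Decide(E)$ again. The filler is positive if $E$ is negative, and it is released otherwise.

\emph{Large calls: $\pi>(1-\eta)\eps^2$.} Here $E$ will be decided by deduction. Put
\[
 \Lambda=\ln\frac{\eps(1-\pi)}{\pi(1-\eps)}\in[\eta,\ln(4/\eps)].
\]
Let $z=(1-2\eta)\eps^{l}$, where the integer $l\ge2$ satisfies $\eta\eps<\eps^l\le\eta$. Choose $a_1,\ldots,a_J$ with $\prod_i(1-a_i)=e^{-\Lambda}$ as follows. Twenty of them are equal and together contribute between $\eta$ and $3\eta$ to $\Lambda$. All the others equal $z$. Then $J\le J_0$ for a constant $J_0\ge20$, and we set $\gamma=1/(20J_0)$.

Take fillers $G_1,\ldots,G_J$ from distinct jobs, with target risks $f_i$ defined by
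\[
 f_i\prod_{j<i}(1-f_j)=\eps\,a_i\prod_{j<i}(1-a_j).
\]
Their union then has risk $\eps(1-e^{-\Lambda})=(\eps-\pi)/(1-\pi)$. Hence $E\cup G_1\cup\dots\cup G_J$ has risk $\eps$. If this pool is positive and $G_1,\ldots,G_{i-1}$ are negative, then $G_i$ has risk $a_i$. In particular $\pi a_i\le f_i\le a_i$. The actual risks differ from these targets by $O(1/B)$.

The lower bounds on the sizes in \eqref{e:filler} are each below $\kappa/20$, and their sum is at most $(1.01\ln2+0.1)\kappa<0.81\kappa$. Since $J\ge20$, we can choose admissible sizes, each at most $\kappa/10$, with sum $k-|E|$.

Test the whole pool. If it is negative, we are done. Otherwise call $\Decide(G_1)$, $\Decide(G_2),\ldots$ until a positive filler is found. If there is none, $E$ is positive. If there is one, the later fillers are released, $E$ regains the risk $\pi$, and we make a new trial with new fillers. The mean number of trials is at most $3$.

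We now bound the length of the procedure. Say that a large call is \emph{high} if $\pi\ge(1-3\eta)\eps$, in which case $\Lambda\le7\eta$, and \emph{low} otherwise. Its \emph{children} are the large calls reached from it through small calls only.

A run of small calls starting at risk $a$ has mean length at most $3$. Each positive test in the run divides the risk by the probability of that outcome. So the run reaches a large call with probability at most $2a/\eps^2$. If it starts within $O(1/B)$ of $z$, that large call has risk $(1-2\eta)\eps+O(\delta)$ and is high.

Consequently there is a constant $C_0$, independent of $\eta$, with the following property. Every large call has on average at most $C_0\eta$ low children. A low call has on average at most $C_0$ high children, and a high call at most $C_0\eta$. Give low calls the weight $1$ and high calls the weight $\sqrt\eta$, and fix $\eta$ so that $2C_0\sqrt\eta\le1/2$. Then the mean total weight of the children is at most half the weight of the parent.

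A large call makes on average at most $C_1=3(1+3J_0)$ tests outside its children. Cut the recursion at a finite depth, with deeper calls answered for free. By induction on the depth, the length $X$ of a large call of weight $v$ satisfies $\Mean X\le2C_1v/\sqrt\eta$. Next apply \eqref{e:square}, the terms being the single tests outside the children and the lengths of the children. Their expected remainders are bounded by a constant, so the same induction gives $\Mean X^2\le C_2v$ for a constant $C_2$. Letting the depth grow, we conclude that the length of $\Decide$ has mean and second moment $O(1)$. Each test involves at most $J_0$ new fillers, so the mean wear caused is also $O(1)$.

\smallskip\emph{Step 6: searching a list by ideal tests.} Consider a list of at most $\kappa+1$ objects with hazards in $[1/(1.01\kappa),\eps/2]$, independent of the material available for fillers. The procedure $\Search$ finds its first bad object or clears it. Put $\nu=L^{-1/2}$ and $\theta=\eps\nu/4$. Call an object \emph{heavy} if its hazard exceeds $\theta$. Repeat the following move.
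\begin{itemize}
\item If the first object is heavy, apply $\Decide$ to it.
\item Otherwise take the longest prefix which has no heavy object and has mass at most $\mu_0-\nu$. Test it with one filler as guard, chosen to bring the size to $k$ and the mass to $\mu_0$.
\end{itemize}
A prefix of mass $m$ has at most $1.01m\kappa$ objects, so \eqref{e:filler} holds. The guard has risk at least $\nu/2$. By \eqref{e:guard}, all hazards therefore stay in $[1/(1.01\kappa),\eps/2]$. At the end every filler is released or has a known state.

A move of the first kind ends the search with probability at least $\theta$. So there are on average at most $1/\theta$ such moves.

Call a move of the second kind \emph{regular} if the target mass of its filler is at most $2\nu$. In an irregular move, the prefix is followed by a heavy object or by the end of the list, and it is cleared with probability at least $0.4$. So there are on average $O(1/\theta)$ irregular moves.

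The outcome of a regular move has mutual information at least $h(\eps)-h(3\nu)-O(\delta)\ge h(\eps)/2$ with the position of the first bad object. This position takes at most $\kappa+2$ values, so there are on average $O(L)$ regular moves.

These bounds hold from every intermediate state. By Step 5 and \eqref{e:square}, the length of $\Search$ has mean $O(L)$ and second moment $O(L^2)$. The mean wear caused by a filler is at most twice its mass. Hence
\begin{equation}\label{e:wear}
 \text{the mean wear caused by }\Search\text{ is }O(\nu L+1/\theta)=O(\sqrt L)=o(Y).
\end{equation}

Applied to the list of a retired job, $\Search$ disposes of that job. Either a bad object is found and the rest of the original pad is released, or the list is cleared and the anchor is bad. Each attached pad is released, or is known to be positive and starts a new job.

\smallskip\emph{Step 7: a round.} Now fix $p$. From here on, $C$ and the constants in $O(\cdot)$ may depend on $p$ and $K$, but not on $\delta$, $B$ or $D$. Let $n\to\infty$. The symbols $o(\cdot)$ and $O_P(\cdot)$ refer to this limit, with everything else fixed.

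A \emph{round} receives a sequence of independent atoms whose kinds, sizes and risks are i.i.d.\ according to the frequencies of the generator. It must determine the state of each atom. It also has a stock of fresh objects. Its other material consists of
\begin{itemize}
\item one \emph{shelf} of tuners for each bin, with capacity $\lceil n^{2/3}\rceil$;
\item a \emph{surplus} of light atoms;
\item the young jobs;
\item a queue of \emph{tasks}.
\end{itemize}

To start, read $\lceil C\sqrt\delta\,n\rceil$ atoms. Use those which are light and have mass in $I$ first to fill the shelves, and then as anchors of pads with $\lfloor\kappa/2\rfloor$ fresh objects. Test these pads directly until $\lceil\sqrt\delta\,n\rceil$ jobs have been started. Test every remaining atom alone. By (G1), for large $C$ this succeeds with probability $1-o(1)$, and it costs $O(\sqrt\delta\,n)$ tests.

Afterwards, read $R=\lceil\kappa^{0.2}\rceil$ atoms after every ideal test. An exceptional atom is tested alone at once. A rare atom becomes a task, to be done by $\Decide$. A light atom goes to its shelf if it has one with free space, and otherwise to the surplus. Released light atoms, tuners included, go to the surplus. Whenever the surplus has $\lfloor\sqrt\kappa\rfloor$ members, they leave it as a list and become a task, to be done by $\Search$. A retired job also becomes a task for $\Search$.

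The round proceeds in \emph{turns}. If the queue is not empty, a turn carries out one task. Otherwise it makes one ideal test consisting of a single filler. A job not used before is taken for a filler only if all previously used young jobs are locked. Between turns nothing is locked, and the jobs and waiting atoms are mutually independent.

The round stops after $n$ ideal tests, or earlier if the start fails or a needed tuner or job is missing. We then test alone every atom whose state is unknown, including any of the $Rn$ atoms not yet read, and every drawn object which is neither classified nor fresh.

For the analysis, imagine that the last turn is completed and that missing tuners and jobs are supplied from outside. We show that, with probability $1-o(1)$, nothing is missing and little is left at the end.

There are at most $n$ turns, and their lengths have bounded conditional second moments. So the longest turn has length $O_P(\sqrt n)$. By the rule for choosing jobs, the number of young jobs which have already been used is $O_P(\sqrt n)$ at all times. Each martingale below has $O(n)$ increments with bounded second moments, so its maximum modulus is $O_P(\sqrt n)$ by Doob's inequality.

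\emph{(a) The shelves.} Per ideal test, a shelf is offered on average at least $R/(600B)$ tuners. By \eqref{e:demand}, it gives out on average at most a constant, depending only on $c$, times $\kappa^{0.1}/B$. This is less, since $p$ is small. The free space on a shelf is at most the largest excess of demand over supply in a time interval, up to a bounded term. After centring, this excess is bounded by twice the maximum modulus of a martingale. It is therefore $O_P(\sqrt n)$, and with probability $1-o(1)$ no shelf runs out.

\emph{(b) The queue.} Define the \emph{load} of a turn as
\[
 \frac{\text{wear caused}}Y+(\text{rare atoms read})+\frac{\text{additions to the surplus}}{\lfloor\sqrt\kappa\rfloor}.
\]
Consider a turn which carries out a task. We check that each term has a conditional mean which tends to $0$ with $p$, uniformly in $\delta$, $B$ and $D$. For the first term this is \eqref{e:wear}. For the second, the mean is of order at most $LR\kappa^{-0.4}$. For the third, the atoms read and the tuners released from pads contribute on average an amount of order at most $LR/\sqrt\kappa$. A list taken from the surplus returns members only if it contains a bad object, which has probability at most $\kappa^{-0.1}$. So the mean load is at most $1/2$.

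The number of tasks created in consecutive turns is at most their total load, plus one, plus the number of young jobs already used at the beginning. Apply this to the turns since the queue was last empty. Each of them but the first removes one task. Centring the loads, we find that the queue has length $O_P(\sqrt n)$ throughout.

\emph{(c) The jobs.} Let $\Phi$ be the potential of the atoms read and the objects drawn. Reading an atom adds $g(\text{size},\text{risk})$ to $\Phi$, unless the atom is exceptional, in which case it is tested at once and adds $0$. By (G2) and (G3), the mean addition is $O(\delta)$. By \eqref{e:g} and $g(\kappa,\eps)=0$, the $i$-th ideal test changes $\Phi$ on average by
\[
 \frac{h(p)}q(1-\eps)(k_i-\kappa)+O(\delta).
\]
The partial sums of $k_i-\kappa$ lie in $[-1,0]$. A turn of length $X$ affects $O(X)$ jobs and atoms, so it changes $\Phi$ by $O(X)$. Centring the changes over turns again gives a martingale. Hence, until something is missing, the potential between turns differs from its value after the start by at most $O(\delta n)+O_P(\sqrt n)$.

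By \eqref{e:young}, each young job contributes between $1$ and $C$ to $\Phi$. By (a) and (b), everything else contributes $O_P(n^{2/3})$ in all. We began with $\lceil\sqrt\delta\,n\rceil$ jobs. So, for small $\delta$ and with probability $1-o(1)$, the number of young jobs between turns stays in
\[
 \bigl[\sqrt\delta\,n/(2C),\ 2C\sqrt\delta\,n\bigr].
\]
A turn uses only $O_P(\sqrt n)$ jobs. By induction over the turns, none is ever missing.

Thus, with probability $1-o(1)$, all $n$ ideal tests are made and the final individual tests number $O(\sqrt\delta\,n)$. In every case they number $O(n)$. The exceptional atoms read after the start cost on average at most $\delta Rn$ tests. For large $n$, the number $X$ of tests in a round and the number $Z$ of objects it clears therefore satisfy
\begin{equation}\label{e:round}
 \Mean X\le(1+O(\sqrt\delta))\,n,\qquad \Mean Z\ge(1-\eps-2\delta)\,\kappa n .
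\end{equation}

\smallskip\emph{Step 8: the end of the proof.} A generator which is restarted whenever it ends is a finite irreducible Markov chain. Its state is the record of the current run, including the next pool. Under the stationary law, that pool is distributed according to the frequencies of Step 3.

Take as many generators, on disjoint objects, as there are atoms in a round. For each, draw a state independently from the stationary law, and run the generator by direct tests until it reaches that state. This has finite mean cost.

Now run a round whose atoms are the next pools of the generators. The round pools these sets only as wholes, so it reveals nothing about a generator except the state of its pool. Each generator therefore makes exactly one transition, and the generators remain independent and stationary. We can thus run any fixed number of rounds, and \eqref{e:round} holds for each. At the end we test individually the bounded number of objects still held by the generators.

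The whole procedure is a cycle. As the number of rounds grows, its initial and final costs become negligible, and Lemma \ref{l:cycle} gives
\[
 t(p,K)\le\frac{q\,(1+O(\sqrt\delta))}{\kappa(1-\eps-2\delta)} .
\]
Let $\delta\to0$. By \eqref{e:eps}, $q/(\kappa(1-\eps))=h(p)/h(\eps)$. \qed

\medskip\emph{Proof of Proposition \ref{p:opt}.} If $K<2q/h(p)$, then $\eps<1/2$, and the lower bound gives $t(p,K)>h(p)$. If $K\ge2q/h(p)$, then $\eps=1/2$, and Proposition \ref{p:main} with $c=1$ gives $t(p,K)=h(p)$. Finally, $h(p)\le t(p,\infty)\le t(p,K)$ for every $K$. \qed

\medskip\emph{Proof of Proposition \ref{p:stairs}.} Put $r=\lceil1/(1-\beta)\rceil$, so that
\[
 (r-1)(1-\beta)<1<r(1-\beta).
\]
Note that $q/K=1/K+o(p)$. By \eqref{e:eps}, $\eps=p^{1-\beta+o(1)}$ and
\[
 \frac{h(p)}{h(\eps)}-\frac qK=\frac{\eps\,h(p)}{h(\eps)}=\frac{(1+o(1))\,p}{1-\beta}.
\]
This proves the last assertion. We now bound $t(p,K)$.

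\smallskip\emph{Step 1: the lower bound.} Take a deterministic scheme with $T_+$ positive tests. As before, $\Mean T\ge Nq/K+\Mean T_+$. We may assume that $\Mean T\le2N/K$ and $\Mean T_+\le rNp$, since otherwise there is nothing to prove.

Let $\omega$ be the set of bad objects. Call $x\in\omega$ \emph{cheap} if it is the only bad object in at most $r-1$ of the tests performed. Let $uNp$ be the mean number of cheap objects. Then $\Mean T_+\ge r(1-u)Np$, so it suffices to show that $u\to0$, uniformly in $N$ and in the scheme.

Fix $\alpha\in(0,1)$. Obtain $\sigma$ from $\omega$ by deleting each cheap object independently with probability $\alpha$. Writing $H$ for entropy in bits, subadditivity and concavity give
\[
 H(\omega\mid\sigma)\ge Nh(p)-Nh(p-\alpha up)\ge\alpha uNp\log_2(q/p).
\]

Mark those tests in the run on $\omega$ which are positive but do not meet $\sigma$. All bad objects in such a test have been deleted. Counting separately the tests with one bad object and those with several, we see that the mean number of marks is at most $(\alpha(r-1)u+\alpha^2r)Np$.

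Given $\sigma$, the sequence of marks determines the outcomes one after another, and hence $\omega$. The possible sequences form a prefix-free set. Gibbs' inequality, applied with independent marks of probability $Kp$, gives
\[
 H(\omega\mid\sigma)\le(\alpha(r-1)u+\alpha^2r)Np\log_2\frac1{Kp}+\frac{2N}K\log_2\frac1{1-Kp}.
\]
The last term is $O(Np)$. Compare the two bounds and divide by $\alpha Np\log_2(1/p)$. This yields
\[
 u\bigl(1-(r-1)(1-\beta)\bigr)\le\alpha r+o(1).
\]
Since $\alpha$ is arbitrary, $u\to0$.

\smallskip\emph{Step 2: the upper bound.} Put $m=\lceil K^{1/(r-1)}\rceil$. Since $r(1-\beta)>1$, we have $mKp\ln K\to0$. Consider the following cycle.

Test $K$ fresh objects, and stop if the test is negative. Otherwise take them as the current set and repeat the following $r-1$ times. Split the current set as evenly as possible into at most $m$ nonempty parts, using $m$ parts if its size allows. Test the parts in turn, each filled up to size $K$ with fresh objects, until a test is positive. Then test the objects which were added to that last part, again filled up to size $K$. If this check is negative, the part is positive. It becomes the current set, and the later parts are fresh again. After $r-1$ such reductions the current set is a single bad object.

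If some check is positive, abandon the reductions. Classify the at most $3K$ objects which are neither classified nor fresh by repeated binary splitting.

Let $D_0$ be the number of bad objects in the first pool. Let $D_1$ be the number among $r(m+1)K$ fresh objects reserved in advance for filling. A check can be positive only if $D_0\ge1$ and $D_1\ge1$. In that case the splitting takes $O((D_0+D_1)\ln K)=O(D_0D_1\ln K)$ tests. By independence, its mean cost is $O(mK^2p^2\ln K)=o(Kp)$.

Apart from the splitting, every negative test clears $K$ objects. There are at most $r+1$ positive tests, at most $r$ if no check is positive, and none if $D_0=0$. In the notation of Lemma \ref{l:cycle},
\[
 \Mean X\le\frac{\Mean Z}K+(r+o(1))Kp,\qquad \Mean Z\ge Kq^K=(1-o(1))K .
\]
The lemma gives $t(p,K)\le1/K+(r+o(1))p$. \qed

\end{document}
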